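# Policy Learning with Continuous Actions beyond Linear Forms: Minimax Regret and the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

## Abstract

We study off-policy optimization when the expected outcome is a known function of a continuous action, with coefficients that vary freely across contexts. Demirer, Syrgkanis, Lewis and Chernozhukov gave a doubly robust method for forms that are linear in the coefficients. Later work covers nonlinear forms, such as logit demand, but pays the square of the first stage error. We determine the minimax regret up to constants for every non-degenerate form, as a function of the sample size, the size of the policy class and both first stage errors. The doubly robust rate is attainable only for linear forms, yet every analytic form attains it up to logarithmic factors under overlap. For logit pricing we find the exact rate and the number of prices that an experiment needs. For index models with $m$-dimensional actions, the regret is a staircase in $\log n/\log m$, and we identify its steps for every smooth link. Polynomial sample complexity is possible only for polynomial links. The logit link needs $m^{\Theta(\log(1/\eta))}$ samples for regret $\eta$, and we find the constant in the exponent.

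## 1 Introduction

We observe $n$ independent copies of $x=(y,a,z)$. Here $z$ is a context, $a\in\mathcal A$ is an action drawn from a logging distribution $\mu_z$, and $y\in[0,1]$ is an outcome with
$$\mathbb E[y\mid a,z]=g_{\theta_0(z)}(a).\tag{1}$$
The family of curves $g_\theta:\mathcal A\to[0,1]$, $\theta\in\Theta$, is known, and we call it the *form*. The function $\theta_0$ is unrestricted. A policy maps contexts into a set $\mathcal B\subseteq\mathcal A$. Under conditional ignorability its value is
$$V(\pi)=\mathbb E\big[r(\pi(z))\,g_{\theta_0(z)}(\pi(z))-\mathrm{cost}(\pi(z))\big],$$
where $|r|\le1$ and $\mathrm{cost}\in[0,1]$ are known. In pricing, $g$ is demand and $r$ is the price.

The learner must choose $\hat\pi$ from a class $\Pi$ of at most $2^d$ policies, with small regret $\max_{\pi\in\Pi}V(\pi)-V(\hat\pi)$. It is given an estimate of $\theta_0$ with error $\delta$ and an estimate of the logging policy with error $\epsilon$. Write
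$$\rho=\sqrt{d/n}+\epsilon\delta .$$

For linear forms, the doubly robust score of Demirer et al. [1] gives regret of order $\rho$. Many structural models used in practice are nonlinear, however. For those, orthogonal scores [2, 3, 4] leave a second order remainder, and the resulting bound is $\rho+\delta^2$. This bound is vacuous when $\theta_0$ cannot be learned, even in a randomized experiment. We ask how much a known form in the action is worth in general.

**Main contributions.** Theorem 1 shows that the minimax regret is governed by a single modulus of the form. Sampling error and logging error enter this modulus only through their sum $\rho$. The upper bound is attained by maximizing a score whose weights solve a convex problem. The theorem needs neither smoothness nor overlap, and $\Theta$ may be infinite dimensional. The remaining theorems evaluate the modulus.

**Double robustness.** No nonlinear form attains the rate $\rho$ when $\delta^2\gg\rho$ (Theorem 2). So the usual condition $\delta=O(n^{-1/4})$ is necessary for root-$n$ regret, even with known logging. The cost of violating it depends on the logging policy. With finitely many logged actions the term $\delta^2$ is unavoidable. With a logging density and an analytic form, it is replaced by a logarithmic factor. For logit demand, Theorem 3 gives the exact interpolation between these cases.

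**Dimension of the action space.** One motivation in [1] is to escape the exponential dependence of kernel smoothing [5] on the dimension $m$ of the action. For index models we determine how far this is possible. When $m^{k-1}\ll n/d\ll m^k$, the minimax regret is of the order of a number $\tau_k$ defined by a one-dimensional extremal problem (Theorem 4). For the logit link with slope at most $B$, it is $\tau_k\asymp\tanh(B/4)^k$. For this link the lower bound persists under adaptive experimentation (Theorem 5).

**Related Literature.** Doubly robust policy learning was developed for discrete actions in [6] and for linear forms in [1]. Farrell, Liang and Misra [3] derive orthogonal scores for nonlinear forms. Zhang et al. [4] use them to learn continuous policies from discrete experiments. Our treatment of first stages as black boxes follows [7, 8]. Jin and Syrgkanis [8] show that a squared error term is unavoidable for targets such as log-odds differences. Our target is a mean outcome, and that term can often be removed. Higher order orthogonal scores [9] are another way to reduce bias, but their remainders involve higher moments of the first stage error. We assume only a mean squared bound.

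Several of our tools are classical.

- The duality between a modulus and linear estimators is due to Donoho and Liu [10]. See [11] for mixtures and [12] for augmented estimators.
- Hiding heterogeneity in many contexts, and correlating two nuisance errors, are ideas from [13, 14]. Convex hulls play a similar role in adversarial decision making [15].
- Logarithmic losses for analytic regression functions are well known [16]. The conformal map in our pricing analysis was used for quadrature in [17].
- A staircase in $\log n/\log m$ occurs for the prediction error of kernel methods [18]. Ours concerns regret and holds for all algorithms.

What is new is the reduction of (1), with both first stage errors, to one modulus, and the sharp evaluations of that modulus.

## 2 Off-Policy Evaluation and Optimization with Minimax Weights

Fix a metric $D$ on $\Theta$ with $\|g_\theta-g_{\theta'}\|_\infty\le D(\theta,\theta')\le1$. The first stage is a map $z\mapsto(\hat\theta(z),\hat\mu_z)$, fitted on separate data and treated as fixed. Its values lie in a given set $\mathcal S$ of pairs $(\vartheta,\mu)$. We assume
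$$\mathbb E\,D(\theta_0(z),\hat\theta(z))^2\le\delta^2,\qquad \mathbb E\,\chi^2(\mu_z\,\|\,\hat\mu_z)\le\epsilon^2,\qquad d\mu_z/d\hat\mu_z\le2,\tag{2}$$
with $0<\delta\le1$ and $0\le\epsilon\le1$. Taking $\delta=1$ means that nothing is known about $\theta_0$. Taking $\epsilon=0$ means that logging is known. We write $\|\cdot\|_\mu$ and $\langle\cdot,\cdot\rangle_\mu$ for the norm and inner product of $L^2(\mu)$. Context spaces are taken countable, only to avoid measurable selections.

Regret involves only differences of values. So we fix a reference action $b_0\in\mathcal B$ and put
$$L_bf=r(b)f(b)-r(b_0)f(b_0).$$
Errors in different contexts are averaged together, which leads to the following set of signed mixtures:
$$\mathcal K_\vartheta(\delta)=\Big\{\int(g_\theta-g_\vartheta)\,d\nu(\theta)\ :\ \int\max\Big(1,\frac{D(\theta,\vartheta)^2}{\delta^2}\Big)\,d|\nu|(\theta)\le1\Big\}.$$
The *modulus* is the largest effect on the value of a mixture that is small on the logged actions:
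$$\Omega(\rho,\delta)=\sup\big\{L_bf:\ (\vartheta,\mu)\in\mathcal S,\ b\in\mathcal B,\ f\in\mathcal K_\vartheta(\delta),\ \|f\|_\mu\le\rho\big\}.$$
The set $\mathcal K_\vartheta(\delta)$ is convex and symmetric, and it contains $\delta^2\mathcal K_\vartheta(1)$. Its elements satisfy $\|f\|_\infty\le\delta$. Hence
$$\Omega(t\rho,\delta)\le t\,\Omega(\rho,\delta)\ \text{ for }t\ge1,\qquad \Omega(\rho,\delta)\ge\delta^2\,\Omega(\rho/\delta^2,1).\tag{3}$$

**Lemma 1 (Minimax Weights).** *Let $\Omega=\Omega(\rho,\delta)$. For each $(\vartheta,\mu)\in\mathcal S$ and $b\in\mathcal B$ there is $w\in L^2(\mu)$ such that $\|w\|_\mu\le\Omega/\rho$ and, for all $\theta$,*
$$\big|L_b(g_\theta-g_\vartheta)-\langle w,g_\theta-g_\vartheta\rangle_\mu\big|\le\Omega\,\max\big(1,D(\theta,\vartheta)^2/\delta^2\big).\tag{4}$$

These constraints are convex in $w$ and do not involve the outcomes. Let $w_{z,b}$ be such a weight for $(\hat\theta(z),\hat\mu_z)$ and $b$. With $b=\pi(z)$, our score is
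$$v(x;\pi)=L_bg_{\hat\theta(z)}-\mathrm{cost}(b)+\mathrm{cost}(b_0)+\mathrm{clip}\Big(w_{z,b}(a)\,\big(y-g_{\hat\theta(z)}(a)\big)\Big),\tag{5}$$
where clip truncates at $\pm(\Omega/\rho)\sqrt{n/d}$.

**Remark 1 (Linear Forms).** Let $g_\theta=\langle\theta,\phi\rangle$ and $\Sigma=\int\phi\phi^Td\mu$. The weight $w=\phi^T\Sigma^{-1}L_b\phi$ makes the left side of (4) zero. This is the weight used in [1].

**Remark 2 (Orthogonal Scores).** For a smooth form, the same formula with $\phi=\nabla_\theta g_\vartheta$ gives an orthogonal score as in [3]. It balances only the tangent directions and leaves a bias of order $D^2$. Our weights accept more variance in order to balance the whole form approximately.

## 3 Theoretical Analysis

> **Algorithm 1: Empirical Value Maximization with Minimax Weights**
>
> 1. Take as inputs the sample, the first stage and the bounds $\delta,\epsilon$.
> 2. Choose weights as in Lemma 1 and form the scores (5).
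> 3. Return $\hat\pi\in\arg\max_{\pi\in\Pi}\sum_{i=1}^nv(x_i;\pi)$.

**Regret bound.** For integers $1\le d\le n$, the minimax regret is
$$R=\sup_{\mathcal Z,\ \Pi,\ (\hat\theta,\hat\mu)}\ \inf_{\hat\pi}\ \sup_P\ \mathbb E\Big[\max_{\pi\in\Pi}V(\pi)-V(\hat\pi)\Big].$$
The outer supremum is over context spaces, classes with $|\Pi|\le2^d$, and first stages with values in $\mathcal S$. The infimum is over randomized learners with output in $\Pi$. The inner supremum is over laws satisfying (1) and (2). Let $\Delta\le3$ be the supremum of $|L_bg_\vartheta-\mathrm{cost}(b)+\mathrm{cost}(b_0)|$ over $\mathcal S$ and $\mathcal B$.

The lower bound uses a non-degeneracy condition.

**ASSUMPTION 1.** *There is $\gamma\in(0,1/2]$ such that every $(\vartheta,\mu)\in\mathcal S$ satisfies the following.*

*(i) $\gamma\le g_\vartheta\le1-\gamma$.*

*(ii) If $\epsilon>0$, there are $\theta_1,\theta_2$ within distance $\delta$ of $\vartheta$ such that $\psi_i=g_{\theta_i}-g_\vartheta$ satisfy $|\psi_i|\ge\gamma\delta$ and $\mathrm{Var}_\mu(\psi_1/\psi_2)\ge\gamma$.*

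Part (ii) asks for two non-proportional ways of shifting the curve, such as an intercept and a price coefficient.

**Theorem 1 (Minimax Regret for Every Form).** *Algorithm 1 has expected regret at most $C\big(\Delta\sqrt{d/n}+\Omega(\rho,\delta)\big)$, with $C$ universal. Under Assumption 1,*
$$R\ \asymp\ \Delta\sqrt{d/n}+\Omega\big(\sqrt{d/n}+\epsilon\delta,\ \delta\big),$$
*with constants that depend only on $\gamma$.*

The proof is in Appendix B. The first term is the cost of not knowing the context distribution. In the second, a logging error acts like extra sampling noise of size $\epsilon\delta$. The constants do not depend on the dimension of the action, which matters in Section 5.

**Which forms are doubly robust.** Call the form *linear* if the differences $g_\theta-g_{\theta'}$ span a finite dimensional space $\mathcal V$. Up to a known offset and a reparametrization, this is the model of [1]. If $\|f\|_\infty\le\kappa\|f\|_\mu$ on $\mathcal V$ for all $\mu$ in $\mathcal S$, then $\Omega\le2\kappa\rho$. The next theorem gives a converse and bounds the loss from nonlinearity.

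**Theorem 2 (The Cost of Nonlinearity).** *Let $\mathcal B=\mathcal A$ and $\inf|r|>0$. The constants below do not depend on $\rho$ or $\delta$.*

*(a) If the form is not linear, then $\Omega(\rho,\delta)/\rho\to\infty$ as $\delta^2/\rho\to\infty$.*

*(b) If in addition some $\mu$ in $\mathcal S$ has finite support, then $\Omega(\rho,\delta)\ge c\,\delta^2$.*

*(c) Let $\mathcal A=[-1,1]^m$, let $\Theta\subset\mathbb R^p$ be compact and convex, and let $D$ be comparable to Euclidean distance. Suppose that $g$ is real analytic near $\Theta\times\mathcal A$. Suppose also that, uniformly over $\mathcal S$, the density of $\mu$ and the least eigenvalue of $\int\nabla_\theta g_\vartheta\nabla_\theta g_\vartheta^T\,d\mu$ are bounded away from zero. Then*
$$\Omega(\rho,\delta)\le C\rho\,\log^m(2+\delta^2/\rho).$$

For example, take known logging and $\delta=n^{-1/10}$. The orthogonal bound is of order $n^{-1/5}$, while part (c) gives $n^{-1/2}\log^mn$. By part (b), no method improves on $n^{-1/5}$ in a discrete experiment of the kind studied in [4].

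**Remark 3 (Scope).** The lower bound concerns the hardest class of a given size, and particular classes can be easier. Infinite classes can be handled through finite covers. Condition (2) controls the whole logging distribution, whereas linear forms need only an estimate of $\Sigma$. We do not pursue the variance-sensitive leading term of [1] or the computational cost of Step 3.

## 4 Application: Personalized Pricing with Logit Demand

Let $\sigma(x)=1/(1+e^{-x})$. Prices lie in an interval $\mathcal A=\mathcal B=I=[p_-,p_+]\subset(0,1]$ of length $\ell>0$. We take $r(p)=p$, no cost, and
$$g_\theta(p)=\sigma(\alpha-\beta p),\qquad\theta=(\alpha,\beta)\in\mathbb R\times[0,B],\qquad D=\min(1,|\theta-\theta'|).$$
The first stage takes values in a compact set $\Theta_0\subset\mathbb R\times(0,B)$. The seller logs prices from a known design $\mu$, so $\mathcal S=\Theta_0\times\{\mu\}$ and $\rho=\sqrt{d/n}$. Put
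$$\Lambda=\pi\,\frac{\mathbf K(e^{-B\ell/2})}{\mathbf K(\sqrt{1-e^{-B\ell}})},\qquad \mathbf K(s)=\int_0^1\frac{dt}{\sqrt{(1-t^2)(1-s^2t^2)}}.$$

**Theorem 3 (Optimal Price Experiments).** *Let $\delta\ge\rho$ and $2\le K\le\infty$. Over designs with at most $K$ distinct prices,*
$$\inf_\mu R\ \asymp\ \min_{2\le k\le K}\big(\rho\sqrt k+\delta^2e^{-\Lambda k}\big),$$
*with constants that depend only on $B$, $I$ and $\Theta_0$. For $K=\infty$ this is of order $\rho\sqrt{\log(2+\delta^2/\rho)}$.*

Two prices identify a logit curve, but they leave the full bias $\delta^2$. Each further price divides its order by $e^\Lambda$, which is about 8 when $B\ell=2$. As $\delta^2/\rho\to\infty$, the optimal rate requires $(1+o(1))\Lambda^{-1}\log(\delta^2/\rho)$ prices, and that many suffice. With no first stage at all, the regret is of order $\sqrt{(d/n)\log(2+n/d)}$.

## 5 Application: Resource Allocation across Many Tasks

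Now the action spreads an investment over $m$ tasks, and the return is a nonlinear function of an index. Let $\mathcal A=\mathcal B$ be the unit ball of $\mathbb R^m$, let $r=1$ and $b_0=0$, and let
$$g_\theta(a)=h(\langle\beta,a\rangle),\qquad\theta=(h,\beta),\quad h\in\mathcal H,\quad|\beta|\le1.$$
Here $\mathcal H$ is any set of smooth links $[-1,1]\to[0,1]$ whose derivatives of each order are bounded uniformly over $\mathcal H$. Both the link and the index may depend on the context. We assume that some $h_0\in\mathcal H$ has $0<h_0(0)<1$.

Logging is known and there is no informative first stage. Thus $\epsilon=0$, $\delta=1$ and $\mathcal S=\{(\vartheta,\mu)\}$ with $\vartheta=(h_0,0)$. By *independent logging* we mean $a=\xi/\sqrt m$, where the $\xi_j$ are i.i.d. from a fixed mean-zero law on $[-1,1]$ with infinite support.

Let $\mathcal F$ be the set of functions $f(t)=\int(h(st)-h_0(0))\,d\nu(h,s)$, where $\nu$ is a signed measure on $\mathcal H\times[-1,1]$ of total variation at most one. Define
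$$\tau_k=\sup\big\{|f(1)|:\ f\in\mathcal F,\ f(0)=f'(0)=\dots=f^{(k-1)}(0)=0\big\}.$$

**Theorem 4 (The Regret Staircase).** *Fix $k\ge1$ and let $m\to\infty$.*

*(a) If $n/(dm^{k-1})\to\infty$, then $\limsup R\le C\tau_k$ under independent logging.*

*(b) If $n/(dm^k)\to0$, then $\liminf R\ge c\,\tau_k$ under any logging distributions on the ball.*

*(c) $\tau_k=0$ if and only if every link is a polynomial of degree less than $k$.*

*Here $C$ is universal and $c$ depends only on $h_0(0)$. Consequently, regret $\eta$ is attainable with $\mathrm{poly}(d,m,1/\eta)$ samples if and only if the links are polynomials of bounded degree.*

At one extreme, suppose that a nonconstant link is constant near $0$. Then $\inf_k\tau_k>0$, so no power of $m$ makes the regret small. The logit links $h(t)=\sigma(\alpha+Bt)$, $\alpha\in\mathbb R$, lie in between. Appendix D shows that
$$\tfrac13(1-q^2)\,q^k\le\tau_k\le\frac{q^k}{1-q},\qquad q=\tanh(B/4).\tag{6}$$
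For these links we can let $k$ grow with $m$. We take $h_0(t)=\sigma(Bt)$ and allow $\mathcal A=\mathbb R^m$, so as to include Gaussian logging $N(0,I_m/m)$.

**Theorem 5 (Logit Links Are Quasi-Polynomial).** *There are $c,C,m_0>0$, depending only on $B$, such that the following hold for $m\ge m_0$ and $1\le k\le m^{1/4}$.*

*(a) If $n\ge d(Cm/k)^k$, then $R\le Cq^k$ under Gaussian logging.*

*(b) If $n\le d(cm/k)^k$, then $R\ge cq^k$ under Gaussian logging and under every logging distribution on the ball.*

*(c) Suppose that there is no cost, that $\Pi$ consists of the constant policies, and that the learner chooses its $n\le(cm/k)^k$ actions in the ball adaptively. Its worst-case expected regret is still at least $cq^k$.*

So as $\eta\to0$ with $\log(1/\eta)\le m^{1/5}$, the sample size needed for regret $\eta$ under Gaussian logging satisfies
$$\log\frac nd=(1+o(1))\,\frac{\log(1/\eta)}{\log\coth(B/4)}\,\log\frac m{\log(1/\eta)} .$$

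**Remark 4 (Projection Can Diverge).** One could instead run the method of [1] with polynomial features of degree less than $k$. It then targets the projection of the true curve onto those features. Under Gaussian logging, as $m\to\infty$, this projection tends to the Taylor polynomial of the link (Appendix G). For $\sigma(B\langle\beta,a\rangle)$ with $|\beta|=1$ and $B>\pi$, the limiting bias at $a=\beta$ is therefore unbounded in $k$. The weights behind Theorem 5(a) use the same features and have bias $O(q^k)$.

## References

[1] M. Demirer, V. Syrgkanis, G. Lewis, V. Chernozhukov. Semi-parametric efficient policy learning with continuous actions. arXiv:1905.10116.

[2] D. Foster, V. Syrgkanis. Orthogonal statistical learning. *Ann. Statist.*, 2023.

[3] M. Farrell, T. Liang, S. Misra. Deep learning for individual heterogeneity. arXiv:2010.14694.

[4] Z. Zhang, Z. Zeng, R. Zhan, D. Zhang. Personalized policy learning through discrete experimentation: theory and empirical evidence. arXiv:2602.05099.

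[5] N. Kallus, A. Zhou. Policy evaluation and optimization with continuous treatments. *AISTATS*, 2018.

[6] S. Athey, S. Wager. Policy learning with observational data. *Econometrica*, 2021.

[7] S. Balakrishnan, E. Kennedy, L. Wasserman. The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

[8] J. Jin, V. Syrgkanis. Sharp structure-agnostic lower bounds for general linear functional estimation. arXiv:2512.17341.

[9] S. Bonhomme, K. Jochmans, M. Weidner. Orthogonal moments in likelihood models. arXiv:2609.31561.

[10] D. Donoho, R. Liu. Geometrizing rates of convergence, III. *Ann. Statist.*, 1991.

[11] Y. Polyanskiy, Y. Wu. Dualizing Le Cam's method for functional estimation. arXiv:1902.05616.

[12] D. Hirshberg, S. Wager. Augmented minimax linear estimation. *Ann. Statist.*, 2021.

[13] J. Robins, Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.*, 1997.

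[14] J. Robins, E. Tchetgen Tchetgen, L. Li, A. van der Vaart. Semiparametric minimax rates. *Electron. J. Stat.*, 2009.

[15] D. Foster, A. Rakhlin, A. Sekhari, K. Sridharan. On the complexity of adversarial decision making. *NeurIPS*, 2022.

[16] Y. Golubev, B. Levit, A. Tsybakov. Asymptotically efficient estimation of analytic functions in Gaussian noise. *Bernoulli*, 1996.

[17] N. Hale, L. N. Trefethen. New quadrature formulas from conformal maps. *SIAM J. Numer. Anal.*, 2008.

[18] B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari. Linearized two-layers neural networks in high dimension. *Ann. Statist.*, 2021.

[19] M. S. Robertson. On the coefficients of a typically-real function. *Bull. Amer. Math. Soc.*, 1935.

[20] L. N. Trefethen. *Approximation Theory and Approximation Practice*. SIAM, 2013.

[21] N. Rajaraman, Y. Han, J. Jiao, K. Ramchandran. Statistical complexity and optimal algorithms for nonlinear ridge bandits. *Ann. Statist.*, 2024.

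## A Proof of the Minimax Weights Lemma

Let $E$ be the span of $\mathcal K_\vartheta(\delta)$, and let $\|\cdot\|_{\mathcal K}$ be the gauge of this set. By homogeneity,
$$|L_bf|\le\Omega\max\big(\|f\|_{\mathcal K},\|f\|_\mu/\rho\big)\qquad(f\in E).$$
Equip $E\times L^2(\mu)$ with the seminorm $\max(\|f_1\|_{\mathcal K},\|f_2\|_\mu/\rho)$. By Hahn–Banach, the functional $(f,f)\mapsto L_bf$ extends from the diagonal with the same bound. Write the extension as $L'f_1+\langle w,f_2\rangle_\mu$. Then $\|w\|_\mu\le\Omega/\rho$ and $|L_bf-\langle w,f\rangle_\mu|=|L'f|\le\Omega\|f\|_{\mathcal K}$. Finally, $\|g_\theta-g_\vartheta\|_{\mathcal K}\le\max(1,D(\theta,\vartheta)^2/\delta^2)$. ∎

## B Proof of Main Regret Theorem 1

### B.1 Upper bound

Put $\bar w=\Omega/\rho$ and $f_z=g_{\theta_0(z)}-g_{\hat\theta(z)}$. Fix $\pi$, and let $U$ be the argument of clip in (5). Then $\mathbb E[U\mid z]=\langle w,f_z\rangle_{\mu_z}$, where $w=w_{z,\pi(z)}$, and $\mathbb EU^2\le2\bar w^2$. The bias has three sources.

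1. Clipping changes the mean by at most $2\bar w\sqrt{d/n}\le2\Omega$.
2. By Cauchy–Schwarz, replacing $\mu_z$ by $\hat\mu_z$ changes the inner product by at most $\bar w\|f_z\|_\infty\chi^2(\mu_z\|\hat\mu_z)^{1/2}$. The mean of this is at most $\bar w\delta\epsilon\le\Omega$.
3. By (4) and (2), $\mathbb E|L_{\pi(z)}f_z-\langle w,f_z\rangle_{\hat\mu_z}|\le2\Omega$.

Hence $\mathbb Ev(x;\pi)$ is within $5\Omega$ of $V(\pi)-V(b_0)$.

The score is bounded by $\Delta+\bar w\sqrt{n/d}$, and its second moment is at most $2\Delta^2+4\bar w^2$. Bernstein's inequality and a union bound over $2^d$ policies give
$$\mathbb E\max_{\pi\in\Pi}\big|(\mathbb E_n-\mathbb E)v(x;\pi)\big|\le C(\Delta+\bar w)\sqrt{d/n}\le C\big(\Delta\sqrt{d/n}+\Omega\big).$$
The regret is at most twice the largest estimation error, which proves the upper bound.

### B.2 Lower bound

Fix $(\vartheta,\mu)\in\mathcal S$ and $b\ne b_0$, and let the first stage be constantly $(\vartheta,\mu)$. Contexts are triples $(j,t,i)\in[d]\times\{\pm1\}\times[N]$. For $s\in\{\pm1\}^d$, the policy $\pi_s$ plays $b$ if $t=s_j$ and $b_0$ otherwise.

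A *type* is a pair $(\theta,\mu')$ with $d\mu'/d\mu\le2$. Given laws $Q_\pm$ on types, put $\bar g_\pm=\mathbb E_{Q_\pm}g_\theta$. Let $P_\pm$ be the law of $(a,y)$ when a type is drawn from $Q_\pm$, then $a\sim\mu'$, and then $y\sim\mathrm{Bernoulli}(g_\theta(a))$.

**Lemma 2.** *Suppose that under both $Q_\pm$ we have $\mathbb ED(\theta,\vartheta)^2\le\delta^2/2$ and $\chi^2(\mu'\|\mu)\le\epsilon^2$ almost surely. Suppose that both Kullback–Leibler divergences between $P_+$ and $P_-$ are at most $d/(2n)$. Then $R\ge\Gamma/8$, where $\Gamma=L_b(\bar g_+-\bar g_-)$.*

*Proof.* We may assume $\Gamma>0$. Let contexts be uniform. Draw $s$ uniformly, and give each context $(j,t,i)$ an independent type from $Q_{ts_j}$. Let $N\to\infty$.

By the law of large numbers, (2) holds with probability tending to one. Regret is bounded, so the complementary event is negligible. Also $V(\pi_s)-V(\pi_{s'})$ converges in mean to $\Gamma/(2d)$ times the Hamming distance between $s$ and $s'$, for each of the finitely many $s'$.

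With probability tending to one, no context is sampled twice. So given $s$, the sample is within $o(1)$ in total variation of an i.i.d. sample in which $(a,y)\sim P_{ts_j}$ given the context. In that experiment, flipping $s_j$ gives divergence at most $(n/d)\cdot d/(2n)=1/2$. By Pinsker's inequality, any learner gets each sign wrong with probability at least $1/4$. The Bayes regret is therefore at least $\Gamma/8-o(1)$. ∎

Now take $f=\int(g_\theta-g_\vartheta)\,d\nu\in\mathcal K_\vartheta(\delta)$, with Jordan decomposition $\nu=\nu_+-\nu_-$.

**Sampling error.** Suppose $\|f\|_\mu\le\sqrt{d/n}$, and put $\lambda=\sqrt{\gamma/8}$. Let $Q_\pm$ consist of $\lambda\nu_\pm$, with the remaining mass at $\vartheta$ and with logging $\mu$ throughout. Then $\mathbb ED^2\le\lambda\delta^2$, $\bar g_+-\bar g_-=\lambda f$, and $\bar g_\pm\in[\gamma/2,1-\gamma/2]$. Both divergences are at most $4\lambda^2\|f\|_\mu^2/\gamma\le d/(2n)$. Lemma 2 gives $R\ge\lambda L_bf/8$.

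**Logging error.** Suppose $\epsilon>0$ and $\|f\|_\mu\le\epsilon\delta$. Let $\psi=\psi_1/\psi_2$, so that $|\psi|\le1/\gamma$. Define
$$h_1=\frac{\mathbb E_\mu[f/\psi_2]}{\mathrm{Var}_\mu\psi}\,(\psi-\mathbb E_\mu\psi),\qquad h_2=\frac f{\psi_2}-h_1\psi .$$
Then $f=h_1\psi_1+h_2\psi_2$ and $\mathbb E_\mu h_1=\mathbb E_\mu h_2=0$. We have $\|h_1\|_\infty\le2\epsilon/\gamma^3$. Since $\|f\|_\infty\le\delta$, it follows that $\|h_i\|_\mu\le3\epsilon/\gamma^4$ and $\|h_i\|_\infty\le3/\gamma^4$ for both $i$.

Put $\lambda=\gamma^4/24$, and let $Q_\pm$ consist of:

- the measure $\lambda\nu_\pm$, with logging $\mu$;
- for $i=1,2$, mass $1/8$ at $(\theta_i,(1\mp4\lambda h_i)\mu)$ and mass $1/8$ at $(\vartheta,(1\pm4\lambda h_i)\mu)$;
- the remaining mass at $(\vartheta,\mu)$.

All density ratios lie in $[1/2,3/2]$, all $\chi^2$ divergences are at most $\epsilon^2/4$, and $\mathbb ED^2\le(\lambda+1/4)\delta^2$. Under both signs the action has law $\mu$, and
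$$P_\pm(y=1\mid a)=g_\vartheta+\lambda\int(g_\theta-g_\vartheta)\,d\nu_\pm+\frac{\psi_1+\psi_2}8\mp\frac\lambda2f .$$
These two functions coincide, so $P_+=P_-$. Yet $\bar g_+-\bar g_-=\lambda f$. Again $R\ge\lambda L_bf/8$.

Since $\rho\le2\max(\sqrt{d/n},\epsilon\delta)$, the two cases and (3) give $R\ge c_\gamma\Omega(\rho,\delta)$.

**Context distribution.** Give every context the type $(\vartheta,\mu)$, and let $\Delta_b=L_bg_\vartheta-\mathrm{cost}(b)+\mathrm{cost}(b_0)$. Give the cell $(j,t)$ probability $(1+\lambda ts_j)/(2d)$, where $\lambda=\frac14\,\mathrm{sign}(\Delta_b)\sqrt{d/n}$. Each wrong sign costs $\lambda\Delta_b/d$. Flipping one sign gives divergence at most $3n\lambda^2/d<1/2$. As in Lemma 2, $R\ge|\Delta_b|\sqrt{d/n}/16$. ∎

## C Proof of Theorem 2

We use a standard fact, which goes back to Grothendieck. For a linear space of functions $\mathcal U$ and a probability measure $\mu$,
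$$\|f\|_\infty\le\kappa\|f\|_\mu\ \text{ on }\mathcal U\quad\Longrightarrow\quad\dim\mathcal U\le\kappa^2.\tag{7}$$
Indeed, orthonormal $f_1,\dots,f_p\in\mathcal U$ satisfy $\sum_if_i(a)^2\le\kappa^2$ for every $a$, and integrating gives $p\le\kappa^2$.

**(a)** By (3), it suffices to show that the nonincreasing function $\Omega(t,1)/t$ is unbounded as $t\downarrow0$. Suppose it is bounded by $\kappa$, and fix $(\vartheta,\mu)\in\mathcal S$. Every $f\in\mathcal V$ has a nonzero multiple in $\mathcal K_\vartheta(1)$, so $|L_bf|\le\kappa\|f\|_\mu$ for all $b$. Integrating over $b\sim\mu$ gives $|r(b_0)f(b_0)|\le(1+\kappa)\|f\|_\mu$. Thus $\|rf\|_\infty\le(1+2\kappa)\|f\|_\mu$, and (7) shows that the form is linear.

**(b)** Since $\mathcal V$ is infinite dimensional, some nonzero $f\in\mathcal V\cap\mathcal K_\vartheta(1)$ vanishes at $b_0$ and on the support of $\mu$. Use $\pm\delta^2f$ in the definition of $\Omega$.

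**(c)** The first two $\theta$-derivatives of $g_\theta$ are analytic and uniformly bounded on a complex neighbourhood $O$ of $\mathcal A$. Let $f\in\mathcal K_\vartheta(\delta)$ with $\|f\|_\mu\le\rho$. Taylor's formula gives $f=\langle\lambda,\nabla_\theta g_\vartheta\rangle+h$ for some vector $\lambda$, with $|h|\le C\delta^2$ on $O$. The eigenvalue condition gives $|\lambda|\le C(\rho+\delta^2)$. So $|f|\le C(\rho+\delta^2)$ on $O$.

Truncate the Chebyshev series of $f$ below degree $k$ in each variable. This gives a polynomial $P$ with $\|f-P\|_\infty\le C(\rho+\delta^2)e^{-ck}$ on $\mathcal A$. Expanding in Legendre polynomials and using the lower bound on the density gives $\|P\|_\infty\le Ck^m\|P\|_\mu$. Choose $k\asymp\log(2+\delta^2/\rho)$ so that $\|f-P\|_\infty\le\rho$. Then $\|f\|_\infty\le Ck^m\rho$. ∎

## D Mixtures of Logit Curves

The map $\zeta=\tanh(x/4)$ sends the strip $|\mathrm{Im}\,x|<\pi$ conformally onto the unit disc. For real $t$ and $0<y<\pi$,
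$$\mathrm{Im}\,\sigma(t+iy)=\frac{\sin y}{2(\cosh t+\cos y)},\qquad\int_{\mathbb R}|\mathrm{Im}\,\sigma(t\pm iy)|\,dt=y.\tag{8}$$
The next lemma is close to Robertson's representation of typically real functions [19].

**Lemma 3.** *(a) Let $F$ be analytic on the strip and real on $\mathbb R$, with $|F|\le1$. Then $\frac13(1-\zeta^2)F(x)=\int\sigma(\alpha+x)\,d\nu(\alpha)$ for a signed measure $\nu$ of total mass zero and total variation at most one.*

*(b) For $\alpha\in\mathbb R$ and $s\in[-1,1]$, the Taylor coefficients of $\sigma(\alpha+sx)$ in $\zeta$ have modulus at most one.*

*Proof.* (a) Parametrize $\alpha$ by $\sigma(\alpha)=\sin^2(\varphi/2)$, with $0<\varphi<\pi$. Since $e^x=(1+\zeta)^2/(1-\zeta)^2$,
$$\sigma(\alpha+x)=\frac{\sin^2(\varphi/2)\,(1+\zeta)^2}{1-2\zeta\cos\varphi+\zeta^2}=\frac{1+\zeta}2-\frac{1-\zeta^2}2\sum_{j\ge0}\cos((j+1)\varphi)\,\zeta^j .$$
Write $F=\sum_jF_j\zeta^j$. The $F_j$ are real and $\sum_jF_j^2\le1$. Let $\nu$ have density $-\frac4{3\pi}\sum_jF_j\cos((j+1)\varphi)$ in $\varphi$. Orthogonality of the cosines gives the identity and the zero mass. By Cauchy–Schwarz, the total variation is at most $4/(3\sqrt2)<1$.

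(b) By continuity we may assume $0<|s|<1$. The function is then continuous on the closed disc. Its constant coefficient is $\sigma(\alpha)$. For $j\ge1$, its $j$-th coefficient is $\frac2\pi\int_0^\pi\mathrm{Im}\,\sigma(\alpha+sx)\sin(j\varphi)\,d\varphi$, taken along $\zeta=e^{i\varphi}$. This arc is the line $\mathrm{Im}\,x=\pi$, on which $|d\zeta/dx|=|1-\zeta^2|/4\le1/2$. By (8), $|\mathrm{Im}\,\sigma(\alpha+sx)|$ has integral $\pi$ along that line. ∎

To obtain (6), put $x=Bt$, so that $t=1$ corresponds to $\zeta=q$. Vanishing to order $k$ in $t$ is the same as vanishing to order $k$ in $\zeta$. Part (a) with $F=\zeta^k$ gives the lower bound, and part (b) gives the upper bound.

## E Proof of Theorem 3

Assumption 1 holds and $\Delta\le1$, so it suffices to evaluate $\Omega$.

**A change of variable.** Let $S=\{p:|\mathrm{Im}\,p|<\pi/B\}$, and put $x=e^{Bp}$ and $x_\pm=e^{Bp_\pm}$. By the Schwarz–Christoffel formula, a positive multiple $W(p)$ of
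$$\int_{x_+}^x\frac{dt}{\sqrt{t(t-x_-)(t-x_+)}}$$
maps the upper half of $S$ onto the rectangle $(0,\Lambda)\times(0,\pi)$. The value of $\Lambda$ comes from the side lengths of the unscaled rectangle, which are $2x_+^{-1/2}\mathbf K(\sqrt{x_-/x_+})$ and $2x_+^{-1/2}\mathbf K(\sqrt{1-x_-/x_+})$.

The interval $I$ goes to the side $\mathrm{Re}\,W=0$. The top edge of $S$, where $x<0$, goes to the side $\mathrm{Re}\,W=\Lambda$, and $|dW/dp|$ is bounded on it. By reflection, $u=\cosh W$ maps $S$ conformally onto the ellipse $\mathcal E=\{\cosh w:|\mathrm{Re}\,w|<\Lambda\}$, with $u(I)=[-1,1]$.

We use two theorems of Bernstein (see [20]). An analytic function bounded by one on $\mathcal E$ has $j$-th Chebyshev coefficient at most $2e^{-j\Lambda}$. A polynomial of degree $k$ bounded by one on $[-1,1]$ is bounded by $e^{k\Lambda}$ on $\mathcal E$.

The logit curves are not uniformly bounded on $S$, but their coefficients obey a bound of the same order. Write $g_\theta=\sum_jc_jT_j(u)=\sum_jc_j\cosh(jW)$. For $0<\beta<B$ and $j\ge1$, integration along $W=\Lambda+i\varphi$ and (8) give
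$$|c_j|\sinh(j\Lambda)=\frac2\pi\Big|\int_0^\pi\mathrm{Im}\,g_\theta\,\sin(j\varphi)\,d\varphi\Big|\le C\int_{\mathbb R}|\mathrm{Im}\,g_\theta(t+i\pi/B)|\,dt=\frac{C\pi}B.\tag{9}$$
By continuity, the bound on $c_j$ holds for all $\theta\in\Theta$.

**Upper bound.** For $k\ge2$, let $\mu$ be uniform on the $k$ prices at which $T_k(u)=0$. Then $1,\sqrt2T_1,\dots,\sqrt2T_{k-1}$ are orthonormal under $\mu$. In particular $\mathrm{Var}_\mu(u)=1/2$, so $\mathrm{Var}_\mu(p)\ge c$. The Gram matrix of $\nabla_\theta g_\vartheta$ therefore has least eigenvalue at least $c$, uniformly in $k$ and in $\vartheta\in\Theta_0$.

Let $f\in\mathcal K_\vartheta(\delta)$ with $\|f\|_\mu\le\rho$. Choose $\eta_0\in(0,1)$ so that the closed $\eta_0$-neighbourhood of $\Theta_0$ lies in $\mathbb R\times(0,B)$. On that neighbourhood, the first two $\theta$-derivatives of $g_\theta$ are uniformly bounded on $S$. Split the measure representing $f$ into two parts.

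- The part on $|\theta-\vartheta|>\eta_0$ has total variation at most $\delta^2/\eta_0^2$, and (9) applies to it.
- The other part contributes $\langle\lambda,\nabla_\theta g_\vartheta\rangle+h$, with $|h|\le C\delta^2$ on $S$.

The Gram bound gives $|\lambda|\le C(\rho+\delta^2)$. Hence the Chebyshev coefficients of $f$ satisfy $|f_j|\le C(\rho+\delta^2)e^{-j\Lambda}$.

Let $P$ be the polynomial in $u$ of degree less than $k$ that interpolates $f$ on the design. On the design, each $T_j$ equals $0$ or $\pm T_i$ for some $i<k$. So on $I$ we have $|f-P|\le2\sum_{j\ge k}|f_j|$. Orthonormality gives $|P|\le\sqrt{2k}\,\|f\|_\mu$ on $I$. Therefore $\Omega\le C(\rho\sqrt k+\delta^2e^{-\Lambda k})$.

**Lower bound.** Let $\mu$ be any design and let $k\ge1$. The polynomials in $u$ of degree at most $k$ that vanish at the price $b_0$ form a space of dimension $k$. By (7) and compactness, it contains $P$ with $\max_I|P|=1$ and $\|P\|_\mu\le k^{-1/2}$.

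Apply Lemma 3(a) to $e^{-k\Lambda}P$, with $\zeta=\tanh(-Bp/4)$. It shows that
$$f=\tfrac13\min\big(\rho\sqrt k,\ \delta^2e^{-k\Lambda}\big)\,(1-\zeta^2)\,P\in\mathcal K_\vartheta(\delta).$$
Moreover $\|f\|_\mu\le\rho$ and $f(b_0)=0$. Hence
$$\Omega\ge c\min\big(\rho\sqrt k,\ \delta^2e^{-k\Lambda}\big).\tag{10}$$
If $\mu$ has at most $K<\infty$ support points, take $k=K+1$ and choose $P$ to vanish on them. The same construction, with multiplier $\delta^2e^{-k\Lambda}$, gives $\Omega\ge c\,\delta^2e^{-K\Lambda}$.

Also $\Omega\ge c\rho$. Indeed, $L_b\nabla_\theta g_\vartheta\ne0$ for $b\ne b_0$, because $(1,-b)$ and $(1,-b_0)$ are linearly independent. Take $f=g_\theta-g_\vartheta$, with $\theta-\vartheta$ a small multiple of $\rho$ in that direction. This is admissible because $\rho\le\delta$.

Finally, let $k_*$ be the least $k\ge2$ with $\rho\sqrt k\ge\delta^2e^{-k\Lambda}$. If $k_*>K$, the minimum in the theorem is at most $2\delta^2e^{-K\Lambda}\le C\Omega$. Otherwise it is at most $2\rho\sqrt{k_*}$. This is at most $C\Omega$, by (10) at $k_*-1$ when $k_*\ge3$, and by $\Omega\ge c\rho$ when $k_*=2$. ∎

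## F Proof of Theorem 4

By Theorem 1, it suffices to show $\limsup\Omega\le\tau_k$ in (a) and $\liminf\Omega\ge\tau_k$ in (b). In this proof $C$ may depend on $k$, on $\mathcal H$ and on the law of $\xi_1$.

**(a)** Let $P_i$ be the orthonormal polynomials of $\xi_1$. Then $P_0=1$, and $P_i(x)^2\le C(1+x^2)^i$ for $i<k$. For $|b|\le1$,
$$\sum_{i_1+\dots+i_m<k}\ \prod_jP_{i_j}(\sqrt m\,b_j)^2\le C\sum_{l<k}\Big(\sum_j(1+mb_j^2)\Big)^l\le Cm^{k-1}.$$
So every polynomial $P$ of degree less than $k$ satisfies
$$\sup_{|b|\le1}|P(b)|\le Cm^{(k-1)/2}\|P\|_\mu.\tag{11}$$

Let $F\in\mathcal K_\vartheta(1)$ with $\|F\|_\mu\le\rho$, and let $P$ be its Taylor polynomial of degree $k-1$ at the origin. Apply Taylor's formula to each link in the mixture. Minkowski's and Hoeffding's inequalities give
$$\|F-P\|_\mu\le C\sup_{|\beta|\le1}\big\|\langle\beta,a\rangle^k\big\|_\mu\le Cm^{-k/2}.$$
By (11), $|P|\le C(m^{(k-1)/2}\rho+m^{-1/2})=o(1)$ on the ball.

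Fix $|b|\le1$ and put $f(t)=F(tb)$, which belongs to $\mathcal F$. Its Taylor polynomial is $P(tb)$. So $J(f)=(f^{(j)}(0))_{j<k}$ is $o(1)$, uniformly in $F$ and $b$.

The set $J(\mathcal F)\subset\mathbb R^k$ is convex and symmetric, and it does not depend on $m$. It therefore contains a neighbourhood of zero in its linear span. Hence $J(f)=\lambda J(\tilde f)$ for some $\tilde f\in\mathcal F$ and $0\le\lambda=o(1)$. The function $(f-\lambda\tilde f)/(1+\lambda)$ lies in $\mathcal F$ and vanishes to order $k$. Thus $|L_bF|=|f(1)-f(0)|\le\tau_k+o(1)$.

**(b)** For $e$ uniform on the unit sphere and $|a|\le1$,
$$\mathbb E_e\langle e,a\rangle^{2k}\le(2k-1)!!\,m^{-k}\le(k/m)^k.\tag{12}$$
Let $f\in\mathcal F$ vanish to order $k$, so that $|f(t)|\le C|t|^k$. The function $f_e(a)=f(\langle e,a\rangle)$ lies in $\mathcal K_\vartheta(1)$, and $L_ef_e=f(1)$. By (12), some $e$ has $\|f_e\|_\mu^2\le Cm^{-k}$, which is eventually below $d/n$. So $\liminf\Omega\ge|f(1)|$.

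**(c)** If all links are polynomials of degree less than $k$, so are all elements of $\mathcal F$, and $\tau_k=0$. If some link $h$ is not, there is a signed measure $\nu$ on $[-1,1]$, of total variation one, that annihilates those polynomials but not $h$. Then $f(t)=\int h(st)\,d\nu(s)$ lies in $\mathcal F$, vanishes to order $k$, and has $f(1)\ne0$.

For the final claim, polynomial links of degree less than $k$ give $R\le Cm^{(k-1)/2}\sqrt{d/n}$ by (11). In every other case all $\tau_k$ are positive. Then (b), with $d=1$ and a fixed $\eta<c\,\tau_k$, rules out every polynomial bound of degree less than $k$, for every $k$. ∎

## G Proof of Theorem 5

Constants depend only on $B$, and $m_0$ is enlarged as needed.

### G.1 Upper bound

We may assume $k\ge2/(1-q)$, since for smaller $k$ the claim follows from the boundedness of regret. Fix $|b|\le1$. We construct a linear functional $\mathcal L$ on $L^2(\mu)$ such that
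$$|\mathcal Lf|\le(C_1m/k)^{k/2}\|f\|_\mu,\qquad|g_\theta(b)-\mathcal Lg_\theta|\le Cq^k\ \text{ for all }\theta.\tag{13}$$
Integrating over mixtures then gives $\Omega\le Cq^k+2(C_1m/k)^{k/2}\rho$, and Theorem 1 gives (a).

**The functional.** Let $f^{[j]}$ be the degree-$j$ Hermite component of $f$, and put $M_f(t)=\sum_jt^jf^{[j]}(b)$. Let $K_j$ be the reproducing kernel of the degree-$j$ component space. Mehler's formula states that, for real $|t|<1$,
$$M_f(t)=\mathbb E_{a\sim\mu}f\big(tb+\sqrt{1-t^2}\,a\big),\qquad\sum_jt^jK_j(b,b)=(1-t^2)^{-m/2}\exp\frac{m|b|^2t}{1+t}.\tag{14}$$
The last expression is at most $e^{2mt}$ for $0\le t\le1/2$. By Cauchy–Schwarz, $|M_f(t)|\le e^{m|t|^2}\|f\|_\mu$ for complex $t$ with $|t|^2\le1/2$.

We resum this series by a conformal change of variable, a classical device for analytic continuation. Put $t(\zeta)=(4/B)\,\mathrm{artanh}\,\zeta$, so that $t(q)=1$. Define
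$$M_f(t(\zeta))=\sum_jA_j(f)\,\zeta^j,\qquad\mathcal Lf=\sum_{j<k}A_j(f)\,q^j .$$
On the circle $|\zeta|=\sqrt{k/m}$ we have $m|t|^2\le Ck$. Cauchy's estimate gives $|A_j(f)|\le(m/k)^{j/2}e^{Ck}\|f\|_\mu$. This proves the first half of (13).

**The bias.** Let $g(a)=\sigma(\alpha+B\langle\beta,a\rangle)$, $s=\langle\beta,b\rangle$ and $\kappa=B^2|\beta|^2/m$. We use the representation
$$\sigma(x)=\frac12+\int_0^\infty\frac{\sin(\omega x)}{\sinh(\pi\omega)}\,d\omega,\qquad|\mathrm{Im}\,x|<\pi .$$
Define $\tilde g$ by cutting this integral at $T=k\log m$. Then $\|g-\tilde g\|_\infty\le m^{-\pi k}$. By the first half of (13), replacing $g$ by $\tilde g$ changes each of $g(b)$ and $\mathcal Lg$ by at most $q^k$. By (14),
$$M_{\tilde g}(t)=\frac12+\int_0^T\frac{\sin(\omega(\alpha+Bst))}{\sinh(\pi\omega)}\,e^{-\omega^2\kappa(1-t^2)/2}\,d\omega .$$
This function is entire, and $M_{\tilde g}(1)=\tilde g(b)$.

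Let $|\zeta|\le1-1/k$ and $t=t(\zeta)$. Then $|\mathrm{Im}(Bt)|\le4\arctan(1-1/k)\le\pi-2/k$ and $|1-t^2|\le C\log^2m$. In particular $T^2\kappa|1-t^2|\le1$. Since $1/\sinh(\pi\omega)\le C(1+1/\omega)e^{-\pi\omega}$,
$$\big|M_{\tilde g}(t)-\sigma(\alpha+Bst)\big|\le\frac{C\log^2m}m\int_0^\infty(\omega+\omega^2)e^{-2\omega/k}\,d\omega+C\int_T^\infty e^{-2\omega/k}\,d\omega .$$
The right side is at most $C(k^3m^{-1}\log^2m+km^{-2})$. This is at most one, because $k\le m^{1/4}$.

Lemma 3(b) and Cauchy's estimate now give $|A_j(\tilde g)|\le2(1-1/k)^{-j}$. We have $1-1/k\ge(1+q)/2$ and $(1-1/k)^{-k}\le4$. Therefore
$$|\tilde g(b)-\mathcal L\tilde g|=\Big|\sum_{j\ge k}A_j(\tilde g)\,q^j\Big|\le Cq^k ,$$
which completes (13).

The same notation proves Remark 4. The projection of $g$ onto polynomials of degree less than $k$, evaluated at $b$, is the sum of the first $k$ Taylor coefficients of $M_g$. By (14), $M_g(t)=\mathbb E\,\sigma(\alpha+Bst+\sqrt{\kappa(1-t^2)}\,Z)$ with $Z$ standard normal. As $\kappa\to0$, each derivative at $t=0$ tends to the corresponding derivative of $\sigma(\alpha+Bst)$.

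### G.2 Lower bounds

**(b)** For a unit vector $e$, put
$$f_e(a)=\tfrac13(1-\zeta^2)\zeta^k,\qquad\zeta=\tanh\big(B\langle e,a\rangle/4\big).$$
By Lemma 3(a), $f_e\in\mathcal K_\vartheta(1)$. Also $L_ef_e=f_e(e)=\frac13(1-q^2)q^k$. By (12),
$$\mathbb E_ef_e(a)^2\le\lambda:=\big(B^2k/(16m)\big)^k\qquad(|a|\le1).\tag{15}$$
Under Gaussian logging, $\mathbb E_a\langle e,a\rangle^{2k}=(2k-1)!!\,m^{-k}$ gives the same bound for $\|f_e\|_\mu^2$. In either case some $e$ has $\|f_e\|_\mu^2\le\lambda\le d/n$, provided $c$ is small. Theorem 1 gives (b).

**(c)** We hide the direction $e$, as in lower bounds for ridge bandits [21]. Since $\frac12-\sigma(x)=\sigma(-x)-\frac12$, the negative part of the measure representing $f_e$ can be moved to reflected curves. Put the remaining mass on the constant curve $\frac12$. This writes $\frac12+f_e$ as a probability mixture of logit curves.

Draw $e$ uniformly, assign curves from this mixture independently to $N$ equally likely contexts, and let $N\to\infty$. As in Lemma 2, the experiment converges in total variation to a Bernoulli bandit with mean $\frac12+f_e$. The values of constant policies converge to the same function. This convergence is uniform, because the curves are uniformly Lipschitz on the ball.

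Compare this bandit with the null bandit of mean $\frac12$. Since $|f_e|\le1/3$, playing $a$ contributes at most $4f_e(a)^2$ to the divergence of the null from the alternative. By the chain rule and (15), the total divergence, averaged over $e$, is at most $4n\lambda$. This is at most $1/8$ when $c\le1/(2B^2)$. So the average total variation distance is at most $1/4$.

Under the null, the learner's output $\hat b$ is independent of $e$. By (15) and Markov's inequality, the event $f_e(\hat b)\ge f_e(e)/2$ then has probability at most $4\lambda/f_e(e)^2\le1/4$. Under the alternative it therefore has probability at most $1/2$. The worst-case expected regret is thus at least $f_e(e)/4\ge cq^k$. ∎
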